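# The Range of Step Sizes for Explicit Runge–Kutta Solution of the Functional Equations of Unichain Markov Renewal Games

Claude

*Autonomous unpublished manuscript*

Schweitzer's iteration for the functional equations of undiscounted Markov renewal programming is Euler's method for a differential equation. For an arbitrary consistent explicit Runge–Kutta method, a necessary and sufficient condition is given for convergence on all unichain Markov renewal games with perfect information, or equivalently on all strict contractions of Banach spaces. The method must preserve some ordering of its own function evaluations. One ordering gives the classical contractivity condition, which limits the order of accuracy to four. Another gives methods of every order, with a problem-independent range of steps and monotone bounds on the gain. The classical fourth-order method has periodic orbits on games at arbitrarily small steps, although it converges on every unichain program up to two thirds of Schweitzer's limit.

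## 1. INTRODUCTION

The subject of this paper is the iterative solution of

$$v_i^*=\min_l\max_k\Big[q_i^{kl}-g^*T_i^{kl}+\sum_{j=1}^NP_{ij}^{kl}v_j^*\Big],\qquad 1\le i\le N.\tag{1}$$

An equivalent form is $H_i(v^*)=g^*$, where

$$H_i(v)=\min_l\max_k\Big[q_i^{kl}+\sum_jP_{ij}^{kl}v_j-v_i\Big]\Big/T_i^{kl}.$$

In state $i$ a minimizer selects $l$, and then a maximizer selects $k$, both from finite sets. Their choices determine the mean reward $q_i^{kl}$, the mean holding time $T_i^{kl}>0$, and the transition probabilities $P_{ij}^{kl}$. We call these data a *game*, and a *program* if the minimizer has no choice.

A policy assigns one pair $(k,l)$ to each state. All games here are *unichain*: the transition matrix of each policy has a single closed irreducible class. Vectors differing by a constant are identified unless otherwise stated. Put

$$\Lambda=\max_{i,k,l}\,(1-P_{ii}^{kl})/T_i^{kl}.$$

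Schweitzer [1], extending White [2], solved programs by applying Euler's method with step $\tau$ to

$$dv/dt=H(v).\tag{2}$$

He proved convergence for $\tau\Lambda<1$, and showed that this bound is exact. He closed by observing how seldom the stable range of steps is known for a nonlinear differential equation. We ask for that range when Euler's method is replaced by any explicit Runge–Kutta method.

Earlier work is of two kinds. In dynamic programming, rates are known for schemes that average with nonnegative weights [4–6].

In numerical analysis, the general stability theory for arbitrary norms is that of contractivity, or strong stability preservation [7, 8]. It requires the method to be a convex combination of Euler steps. Kraaijevanger [8] proved that this requirement is necessary for contractivity, and that an explicit method meeting it has order at most four. Hundsdorfer and Spijker [9] found, in the corresponding theory of monotonicity, that asking only for boundedness helps only very special methods. Better results are known for particular classes of equations [10, 11].

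The approach taken here uses the fact that Eq. (2) is autonomous, so that evaluations at different stages of a single trajectory can be compared. It gives an exact criterion for convergence, and this criterion has no order barrier. The criterion is exact for games and for general contractions. For programs alone it is sufficient but not necessary.

The proof uses recursively defined transport distances. Such recursions were developed for averaging with nonnegative weights by Baillon and Bruck [12] and by Bravo and Cominetti [13]. The latter also built extremal maps from the dual potentials. In the present problem the weights have both signs.

## 2. SCHWEITZER'S ITERATIVE SCHEME

One Euler step of length $\theta$ is the map $G=I+\theta H$. We need its convergence in the following form, which is essentially known [4, 5].

**Lemma 1.** *If $\theta>0$ and $\theta\Lambda<1$, then $G$ is a strict contraction for some norm on $\mathbb R^N$ modulo constants.*

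*Proof.* Each policy gives a stochastic matrix with entries $\delta_{ij}+\theta(P_{ij}^{kl}-\delta_{ij})/T_i^{kl}$. These matrices form a finite set $\mathcal P$. They are unichain and have positive diagonals. Comparing row by row shows that $Gx-Gy=P(x-y)$ for some $P$ in the convex hull of $\mathcal P$.

The supports of two given rows of a product $P_1\cdots P_n$ from $\mathcal P$ increase with $n$. While they are disjoint, one of them must grow at each step, since otherwise both would be closed under the next factor. They therefore meet when $n=N$. Writing $\operatorname{sp}x=\max x_i-\min x_i$, we obtain $\operatorname{sp}(P_1\cdots P_Nx)\le\gamma\operatorname{sp}x$ with a fixed $\gamma<1$. The norm

$$\|x\|=\sum_{n=0}^{N-1}\ \max_{P_1,\dots,P_n\in\mathcal P}\operatorname{sp}(P_1\cdots P_nx)$$

then satisfies $\|Px\|\le(1-(1-\gamma)/N)\|x\|$ on $\mathcal P$, and hence on its convex hull. ∎

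In particular, Eq. (1) has a solution, unique up to a constant in $v^*$.

## 3. GENERALIZATION OF SCHWEITZER'S SCHEME

An explicit method with $s$ stages is given by a strictly lower triangular matrix $A=(a_{ij})$ of size $s+1$. Its last row contains the weights $b_j=a_{s+1,j}$, and we assume $\sum b_j=1$. Put $c_i=\sum_ja_{ij}$. The scheme is

$$Y_{n,i}=x_n+\tau\sum_{j<i}a_{ij}H(Y_{n,j}),\qquad x_{n+1}=Y_{n,s+1}.\tag{3}$$

We assume that the rows of $A$ are distinct. This loses nothing, since repeated stages can be merged and unused ones deleted.

Given $h>\tau\Lambda$, let $G=I+(\tau/h)H$. This is a contraction by Lemma 1. With $Z_{n,j}=GY_{n,j}$, the scheme becomes

$$Y_{n,i}=x_n+h\sum_{j<i}a_{ij}(Z_{n,j}-Y_{n,j}),\qquad x_{n+1}=Y_{n,s+1}.\tag{4}$$

In this form it makes sense for any map $G$ of a Banach space. Elimination gives

$$Y_{n,i}=\rho_ix_n+\sum_{j<i}W_{ij}Z_{n,j},\qquad W=hA(I+hA)^{-1},\quad \rho_i=1-\sum_jW_{ij}.$$

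Write $w_j=W_{s+1,j}$ and $\lambda=\rho_{s+1}$. Then $\lambda=R(-h)$, where $R(z)=1+z+\cdots$ is the stability polynomial. The contractivity condition of [8] is

$$W\ge0,\qquad\rho\ge0.\tag{5}$$

Call $p=(n,i)$, with $n\in\mathbb Z$ and $1\le i\le s$, a *node* of step $n$ and stage $i$. Its *time* is $t_p=h(n+c_i)$, and its *shift* is $\sigma p=(n+1,i)$. Distinct times differ by at least some $\delta_0>0$.

When $|\lambda|<1$, eliminating $x_n$ as well leads to the signed measures

$$\Pi_{(n,i)}(m,j)=\begin{cases}W_{ij},&m=n,\\ \rho_i\lambda^{n-m-1}w_j,&m<n,\\0,&m>n.\end{cases}\tag{6}$$

Each $\Pi_p$ is carried by nodes computed before $p$, and decays exponentially away from $p$. Put $\Pi f(p)=\sum_r\Pi_p(r)f(r)$. If $Z$ is any function of polynomial growth on the nodes, then $Y=\Pi Z$ is the only solution of Eq. (4) with polynomial growth. In particular,

$$\Pi1=1,\qquad\Pi t=t-1.\tag{7}$$

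## 4. PROPOSED CRITERION

Let $\prec$ be a transitive relation on the nodes. A set $U$ is *upper* if $p\in U$ and $p\prec q$ imply $q\in U$. A real function $f$ is *monotone* if $p\prec q$ implies $f(p)\le f(q)$.

We call $\prec$ a *stable ordering* if it is nonempty and invariant under $\sigma^{\pm1}$, and if $p\prec q$ implies

$$t_p<t_q,\qquad\Pi_p(U)\le\Pi_q(U)\quad\text{for every upper set }U.\tag{8}$$

By integration over level sets, the second condition says that $\Pi$ preserves monotone functions of at most linear growth.

**Theorem 1.** *For a method as in Section 3 and any $h>0$, the following are equivalent.*

**(A)** *For every unichain game and every $\tau>0$ with $\tau\Lambda<h$, Eq. (3) converges to $v^*$ from every starting point.*

**(B)** *For every strict contraction $G$ of a Banach space, Eq. (4) converges to the fixed point from every starting point.*

**(C)** *$|\lambda|<1$, and a stable ordering exists.*

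*When these hold, convergence is geometric. If $|\lambda|<1$ and no stable ordering exists, then Eq. (3) has a nonconstant periodic orbit for some unichain game and some $\tau$ with $\tau\Lambda<h$.*

By the form of (A), the admissible $h$ fill an interval $(0,h^*]$, where possibly $h^*=0$.

Under Eq. (5), the relation $p\prec\sigma^mp$, $m\ge1$, is a stable ordering. It compares each stage only with itself. The opposite extreme is to order all nodes by time.

**Theorem 2.** *Let $V_{ik}=\sum_{j\ge k}W_{ij}$. Suppose that $0=c_1<\dots<c_s<1$ and*

$$0=V_{1k}\le V_{2k}\le\dots\le V_{s+1,k}\le1,\qquad1\le k\le s.\tag{9}$$

*Then $h\le h^*$. Moreover, if $\Phi$ is sublinear and $\Phi(Gx-Gy)\le\Phi(x-y)$ for all $x,y$, then $\Phi(Gx_n-x_n)$ is nonincreasing. For a unichain game with $\tau\Lambda<h$, the bound $\max_iH_i(x_n)$ decreases to $g^*$, and $\min_iH_i(x_n)$ increases to $g^*$.*

**Theorem 3.** *There are explicit methods of arbitrarily high classical order that satisfy the hypotheses of Theorem 2 for all sufficiently small $h$.*

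**Theorem 4.** *The classical fourth-order method has $h^*=0$. It nevertheless converges from every starting point for every unichain program with $\tau\Lambda\le2/3$.*

The criterion has a simple interpretation. The operator $\Pi$ discretizes the smoothing equation $y'=z-y$, which preserves both positivity and monotonicity in time. Equation (5) asks the discretization to keep the first property. The second is enough, because a time-independent $G$ transfers any bound on the speed of $Y$ to the speed of $Z$.

## 5. PROOF OF CONVERGENCE

Lemma 1 shows that (B) implies (A). Here we prove that (C) implies (B). Fix a stable ordering, and let $J$ be the set of nodes $p$ such that $p\prec\sigma^mp$ for some $m\ge1$.

**Lemma 2.** *The node $(0,1)$ belongs to $J$. For $p\in J$, the measure $\Pi_p$ is carried by $J$, and*

$$\Pi_p(U)\ge0\quad\text{for every upper set }U\text{ on which }t\text{ is bounded below.}\tag{10}$$

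*Proof.* Draw an arc from stage $i$ to stage $j$ whenever $(n,i)\prec(m,j)$ for some $n,m$. Then $J$ consists of the nodes whose stage lies on a directed cycle.

Suppose that there is no cycle. Then some function $f$, depending only on the stage, satisfies $f(q)-f(p)\ge1$ whenever $p\prec q$. Subtract a constant so that $\sum b_jf_j=0$, and put $z_i=f_i+h\sum_ja_{ij}f_j$. Equation (4) holds with $Z=z$, $Y=z-f$ and $x_n=0$. Hence $f=z-\Pi z$.

With $C=\operatorname{sp}z$, the functions $Cf\pm z$ are monotone. So is $t-\varepsilon f$ for small $\varepsilon>0$. For a pair $p\prec q$ put $\alpha_k=\Pi^kf(q)-\Pi^kf(p)$. Then

$$0\le\alpha_k\le(t_q-t_p)/\varepsilon,\qquad\sum_{k<n}\alpha_k\le C+C\alpha_n.$$

The series therefore converges, and its sum is at most $C$, whatever the pair.

The function $f-1_{\{t>(t_p+t_q)/2\}}$ is also monotone. For each fixed $k$, this gives $\alpha_k\ge1-o(1)$ as $t_q-t_p\to\infty$. Thus $t_q-t_p$ is bounded over comparable pairs, say by $\ell$. But then $f-t/\ell$ is monotone, so $\alpha_k\ge(t_q-t_p)/\ell$ for all $k$. This contradiction shows that $J$ is nonempty.

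Now let $p\prec\sigma^mp$, and let stage $j$ lie on no cycle. The measure $\mu=\Pi_{\sigma^mp}-\Pi_p$ gives mass zero to every shift-invariant set. Let $U$ consist of the nodes whose stages are reached from $j$ by paths of positive length. For any set $S$ of nodes of stage $j$, the set $U\cup S$ is upper, so $\mu(S)\ge0$. Since the whole stage has mass zero, $\mu$ vanishes at each of its nodes. Thus $\Pi_p$ is periodic on stage $j$, and so is zero there. This proves that $\Pi_p$ is carried by $J$.

If $i$ is the least stage on a cycle, it follows that row $i$ of $W$ vanishes. So does row $i$ of $A$, and therefore $i=1$. Finally, for $U$ as in Eq. (10), we have $\Pi_p(U)\ge\Pi_{\sigma^{-km}p}(U)=0$ for large $k$. ∎

Let $G$ have contraction factor $\beta<1$, and translate its fixed point to $0$. Extend the computed stages by $Y_{n,i}=0$ for $n<0$. Then $Z=GY$ at every node, and

$$Y=\Pi Z+\eta,$$

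where $\eta_{n,i}=\rho_i\lambda^nx_0$ for $n\ge0$ and $\eta_{n,i}=0$ for $n<0$.

**The speed tends to zero.** For $p\prec q$ define

$$\Delta(p,q)=\|Y_q-Y_p\|/(t_q-t_p).$$

We use Strassen's theorem [14] in the following form. Suppose two finite positive measures on a countable ordered set have equal mass, and the second dominates the first on every upper set. Then they are the marginals of a positive measure on $\{(r,r'):r\preceq r'\}$.

Apply this to the negative and positive parts of $\mu=\Pi_q-\Pi_p$. Their supports are disjoint, so the resulting measure $\kappa$ is carried by pairs $r\prec r'$. By Eq. (7),

$$\nu(r,r')=\kappa(r,r')\,\frac{t_{r'}-t_r}{t_q-t_p}$$

is a probability measure. Consequently,

$$\Delta(p,q)\le\beta\sum\nu(r,r')\Delta(r,r')+\|\eta_q-\eta_p\|/\delta_0.\tag{11}$$

The supremum of $\Delta$ over pairs in steps at most $n$ is finite. Equation (11) bounds it independently of $n$. Thus $\Delta$ is bounded.

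The $\nu$-mass of the pairs with $t_r<t_p-u$ is at most

$$C\sum_{t_r<t_p-u}|\mu(r)|\,(1+t_p-t_r).$$

This tends to zero as $u\to\infty$, uniformly in $p\prec q$. Hence the number $a=\lim_{u\to\infty}\sup_{t_p\ge u}\Delta(p,q)$ satisfies $a\le\beta a$, and so $a=0$.

**The limit is the fixed point.** Join comparable nodes by edges. Only finitely many components of this graph meet $J$; call them $S_1,\dots,S_d$. Choose $p_a\in S_a\cap J$, with $p_1=(0,1)$.

Apply Eq. (10) to $S_b\cap\{t>u\}$ and let $u\to-\infty$. Together with Lemma 2, this shows that $M_{ab}=\Pi_{p_a}(S_b)$ is a stochastic matrix.

Put $y_a(n)=Y_{\sigma^np_a}$. Each $r\in S_b\cap J$ is joined to $p_b$ by a finite path, so $Y_{\sigma^nr}-y_b(n)\to0$. The norm of this difference is at most $C(1+|t_r|)$, because $\Delta$ is bounded and $J$ is a finite union of chains $\{\sigma^{km}p:k\in\mathbb Z\}$. Dominated convergence gives

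$$y_a(n)=\sum_bM_{ab}\,Gy_b(n)+o(1).$$

Therefore $(1-\beta)\max_a\|y_a(n)\|\to0$. In particular $x_n=y_1(n)\to0$, which proves (B).

For the rate, apply (B) to the contraction $(y_x)\mapsto(G(\|x\|y_x)/\|x\|)$ on bounded families indexed by $x\ne0$, starting from $y_x=x/\|x\|$. It follows that a fixed number of steps halves the distance to the fixed point from every start.

## 6. PROOF OF NECESSITY

Suppose (A) holds. Testing it on cyclic chains and passing to the limit gives $|R(h(z-1))|\le1$ for $|z|=1$. Since $R$ is nonconstant, the maximum principle gives $|\lambda|<1$.

To complete Theorem 1, assume that $|\lambda|<1$ and that no stable ordering exists. We construct a periodic orbit.

**Transport distances.** Let $D$ be a finite shift-invariant pseudometric on the nodes. Call $f$ *$D$-Lipschitz* if $|f(p)-f(q)|\le D(p,q)$ for all $p,q$. Define another such pseudometric by

$$\Gamma D(p,q)=\sup\{\Pi f(q)-\Pi f(p):f\text{ is }D\text{-Lipschitz}\}.$$

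The map $\Gamma$ is monotone and superadditive. Also,

$$D'\ge D-\varepsilon\quad\text{implies}\quad\Gamma D'\ge\Gamma D-C\varepsilon.\tag{12}$$

Indeed, if $f$ is $D$-Lipschitz, then $\inf_r[f(r)+D'(r,\cdot)]$ is $D'$-Lipschitz and lies between $f-\varepsilon$ and $f$.

Put $d_0(p,q)=|t_p-t_q|$ and $d_k=\Gamma^kd_0$. By Eq. (7), $d_0\le d_1\le\cdots$.

**Lemma 3.** *For any $p\ne q$, some $k$ satisfies $d_k(p,q)>d_0(p,q)$.*

*Proof.* Write $p\sqsubseteq q$ if $d_k(p,q)=t_q-t_p$ for all $k$. This relation is reflexive, transitive and shift-invariant. Let $p\sqsubseteq q$, let $U$ be upper for $\sqsubseteq$, and put $\mu=\Pi_q-\Pi_p$. We claim that $\mu(U)\ge0$.

Fix a finite set $E$ of nodes. For large $k$ and small $\delta>0$,

$$d_k(r,r')\ge t_{r'}-t_r+\delta\qquad(r\in E\cap U,\ r'\in E\setminus U).$$

The function

$$f=\min\Big\{t,\ \min_{r\in E\cap U}[t_r-\delta+d_k(r,\cdot)]\Big\}$$

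is $d_k$-Lipschitz. It lies between $t-\delta$ and $t$, and it equals $t-\delta1_U$ on $E$. Hence

$$t_q-t_p=d_{k+1}(p,q)\ge t_q-t_p-\delta\mu(U)-\delta|\mu|(E^c).$$

Dividing by $\delta$ and enlarging $E$ proves the claim.

Call two nodes *twins* if they are related and have equal times. This is an equivalence relation with finite classes. We show that each class is a single node.

The indicator of a class $S$ is a difference of indicators of upper sets. By the claim, $y=\sum_{k\ge1}\Pi^k1_S$ takes equal values at twins. This sum is finite at each node and satisfies $y=\Pi(y+1_S)$. By Eq. (4),

$$y(n,i)=h\sum_{m<n}\sum_jb_j1_S(m,j)+h\sum_ja_{ij}1_S(n,j).\tag{13}$$

Suppose distinct twins exist. Among such pairs in steps $n\ge0$, choose $p,q$ with $q$ computed after $p$ and as early as possible. Their coefficient lists in Eq. (13) can differ only at nodes of nonnegative step computed before $q$. No two of those nodes are twins. Since Eq. (13) gives equal values for every class $S$, the two lists must be identical.

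If $p$ and $q$ lie in the same or adjacent steps, this makes two rows of $A$ equal. Otherwise it makes $b=0$. Both are excluded.

Thus $\sqsubseteq$, restricted to distinct nodes, satisfies Eq. (8). It would be a stable ordering unless it were empty. ∎

**Closing the line into a circle.** For a large integer $L$, put $\omega=2\pi/(hL)$ and

$$D_0(p,q)=\frac2\omega\Big|\sin\frac{\omega(t_q-t_p)}2\Big|,\qquad D_k=\Gamma^kD_0.$$

These pseudometrics vanish on pairs congruent modulo $\sigma^L$, and $D_k\le d_k$. We need two facts, for each fixed $k$, as $\omega\to0$:

$$D_k\to d_k\ \text{ pointwise},\qquad D_{k+1}\ge D_k-O(\omega)\ \text{ uniformly}.\tag{14}$$

The first follows by induction. Approximate a $d_k$-Lipschitz function $f$ by $\min_{r\in E}[f(r)+D_k(r,\cdot)]$, with $E$ finite. Let $\omega\to0$, and then enlarge $E$. Dominated convergence under $\Pi$ applies to both limits.

For the second, given $p$ and $q$, put

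$$\varphi(u)=\omega^{-1}\sin\omega\big(u-(t_p+t_q)/2\big).$$

Every translate $\varphi(t+a)$ is $D_0$-Lipschitz, and $|\varphi(t_q)-\varphi(t_p)|=D_0(p,q)$. Since $|\varphi''|\le\omega$, Eq. (7) gives

$$\Pi[\varphi(t+a)]=\varphi(t+a-1)+O(\omega)\tag{15}$$

uniformly. This settles the case $k=0$, and Eq. (12) gives the others.

**Lemma 4.** *There are $K$ and $c>0$ such that, for all large $L$, we have $D_K(p,q)\ge D_0(p,q)+c$ whenever $p$ and $q$ are not congruent modulo $\sigma^L$.*

*Proof.* By symmetry and periodicity, we may take $q$ in step $0$ and $0\le t_q-t_p\le\pi/\omega$.

First fix $q$ and consider distant $p$. Say that $r$ leads to $r'$ if $\Pi_r(r')\ne0$. Starting from $q$, one can reach a node whose measure has a negative entry. Otherwise the reachable nodes and their shifts, ordered by $r\prec\sigma^mr$, would give a stable ordering. Take a shortest path $q=q_0,\dots,q_m$ to such a node. Then

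$$\Pi_{q_a}\ge0\ \text{ and }\ \Pi_{q_a}(q_{a+1})>0\quad(a<m),\qquad\Pi_{q_m}(r)<0$$

for some node $r$.

Choose $k$ and $\delta>0$ such that

$$d_k(r,r')\ge(t_{r'}-t_r)^++\delta\tag{16}$$

for every $r'\ne r$ in the support of $\Pi_{q_m}$. For $t_{r'}<t_r$, any $\delta\le\delta_0$ suffices. The remaining $r'$ are finite in number, and Lemma 3 applies to them.

Put $n=k+m+1$ and $f_j=\Pi^j[\varphi(t+n)]$. Then $f_j$ is $D_j$-Lipschitz, and $f_j=\varphi(t+n-j)+O(\omega)$ by Eq. (15). Define

$$e=\big(\delta+f_k-f_k(r)-D_k(r,\cdot)\big)^+,\qquad e_{k+1}=(-\Pi e)^+,\qquad e_{j+1}=(\Pi e_j)^+\quad(j>k).$$

We have $0\le e\le\delta$ and $e(r)=\delta$. The function $f_k-e$ is a minimum of two $D_k$-Lipschitz functions. Inductively, $f_j+e_j$ is a maximum of two $D_j$-Lipschitz functions for $k<j\le n$.

Now let $\omega\to0$ and $t_q-t_p\to\infty$.

Since $0\le\varphi'(t_q)\le1$, we have $f_k(r')-f_k(r)\le(t_{r'}-t_r)^++o(1)$ for each fixed $r'$. By Eqs. (14) and (16), $e$ tends to zero at every point of the support of $\Pi_{q_m}$ other than $r$. Thus $e_{k+1}(q_m)\to\delta|\Pi_{q_m}(r)|$. Following the path back to $q$ gives

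$$\liminf e_n(q)\ge\delta\,|\Pi_{q_m}(r)|\prod_{a<m}\Pi_{q_a}(q_{a+1})>0.$$

At nodes within a bounded time of $p$, we have $f_k-f_k(r)=-D_0(p,q)+O(1)\to-\infty$. So $e$ eventually vanishes there, and the exponential decay of $\Pi$ gives $e_n(p)\to0$. Therefore

$$D_n(p,q)-D_0(p,q)\ge e_n(q)-e_n(p)-O(\omega)$$

has a fixed positive lower bound once $\omega$ is small and $t_q-t_p$ exceeds some fixed $u$.

Only finitely many pairs with $t_q-t_p\le u$ remain. By Lemma 3 and the first part of Eq. (14), each has a positive gain at some fixed index. The second part of Eq. (14) carries all these gains to a common index $K$. ∎

**The game.** Fix a large $L$ and put $D=D_0+\dots+D_{K-1}$. By superadditivity, $\Gamma D\ge D+c$ on noncongruent pairs. For each ordered pair of distinct classes modulo $\sigma^L$, choose a $D$-Lipschitz function $f$ with

$$\Pi f(q)-\Pi f(p)>D(p,q).$$

These finitely many functions have period $L$. Let $Z_p$ be the vector of their values at $p$, and put $Y=\Pi Z$. For noncongruent $p,q$,

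$$\max_f(Z_q-Z_p)_f\le D(p,q)<\max_f(Y_q-Y_p)_f.$$

Keep $Z$ and $D$ fixed, replace $h$ by a slightly smaller number $\tau$, and recompute $Y$. The strict inequalities persist. Hence some $\beta\in(0,1)$ satisfies

$$\max_f(Z_q-Z_p)_f\le\beta\max_f(Y_q-Y_p)_f\qquad\text{for all }p,q.$$

It follows that the map

$$G_f(y)=\min_p\max_{f'}\big[Z_{p,f}+\beta(y_{f'}-Y_{p,f'})\big]$$

satisfies $GY_q=Z_q$ for every $q$.

Take as states the functions $f$, together with an absorbing state of zero reward. All holding times are $1$. In state $f$ the minimizer selects a class $p$, and the maximizer selects $f'$. The reward is $Z_{p,f}-\beta Y_{p,f'}$. The next state is $f'$ with probability $\beta$, and the absorbing state otherwise.

This game is unichain, and $\tau\Lambda<h$. With the absorbing coordinate fixed at zero, $H=G-I$. Thus $x_n=Y_{n,1}$ is a nonconstant periodic orbit of Eq. (3). Theorem 1 is proved.

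## 7. BOUNDS ON $g^*$

We prove Theorem 2, which extends the monotone bounds of Odoni [3] and Schweitzer [1].

Order all nodes by time. This is also their order of computation, and the upper sets are the final segments. Identify $(0,s+1)$ with $(1,1)$. By Eq. (9), $\lambda=1-V_{s+1,1}$ lies in $[0,1)$, since $V_{21}=hc_2>0$.

The masses that $\Pi_{(0,i)}$ places before $(0,k)$ and before $(-n,k)$, $n\ge1$, are respectively

$$1-V_{ik}\qquad\text{and}\qquad(1-V_{i1})\,\lambda^{n-1}(1-V_{s+1,k}).\tag{17}$$

Both are nonnegative and nonincreasing in $i$. The ordering is therefore stable, and $h\le h^*$.

For monotonicity it suffices to consider one step. Put $F=Gx_0-x_0$, and supply the artificial past $Z_r=x_0+(t_r+1)F$ at nodes of negative step. This formula also holds at $(0,1)$. By Eq. (7), the actual stages satisfy $Y=\Pi Z$.

Consider difference quotients with respect to time between consecutive nodes. By summation by parts and Eqs. (7) and (8), each quotient of $Y$ is a convex combination of earlier quotients of $Z$. The artificial quotients of $Z$ all equal $F$. Since $G$ does not increase $\Phi$ on differences, induction shows that every quotient of $Z$ has $\Phi$-value at most $\Phi(F)$.

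At $q=(1,1)$ we have $Gx_1-x_1=Z_q-\Pi Z(q)$. This too is a convex combination of quotients of $Z$, by Eq. (7) and the nonnegativity of the masses (17). Hence $\Phi(Gx_1-x_1)\le\Phi(F)$.

For games, take $\Phi(x)=\max_ix_i$ and $\Phi(x)=\max_i(-x_i)$ on $\mathbb R^N$. The two bounds tend to $g^*$ by Theorem 1. ∎

## 8. SCHEMES OF EVERY ORDER

Call $\sum_{j\ge k}a_{ij}$ the *$k$th tail* of row $i$. Suppose that

$$\sum_{j\ge k}a_{i+1,j}>\sum_{j\ge k}a_{ij},\qquad1\le k\le i\le s.\tag{18}$$

Then the $c_i$ increase strictly. Since $W=hA+O(h^2)$ is strictly lower triangular, Eq. (9) holds for small $h$. To prove Theorem 3 it is therefore enough to construct methods of every order satisfying Eq. (18).

Euler's method satisfies it. Suppose that a method of order $\nu$ does, and let $m$ be a large multiple of $\nu$. Take $m$ steps of this method, each of length $\tau/m$, obtaining $\xi_0,\dots,\xi_m$.

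The composite method satisfies Eq. (18). For a tail that begins in the current substep, this is the induction hypothesis. For one that begins earlier, the difference is an increment of the abscissae.

Now make $\xi_m$ an additional stage, and take as output

$$\xi_0+\tau\sum_{j=0}^mB_jH(\xi_j).\tag{19}$$

The weight $B_j$ is attached to the point $j/m$, and is the sum of three contributions:

1. The weight $1/m$ at each of $0,1/m,\dots,(m-1)/m$.
2. Corrections of size $O(1/m)$ at $0,1/\nu,\dots,1$, chosen to make this quadrature on $[0,1]$ exact through degree $\nu$.
3. At these same $\nu+1$ points, the integrals of their Lagrange polynomials over $[1,1+\varepsilon]$.

The resulting quadrature on $[0,1+\varepsilon]$ is exact through degree $\nu$. For a smooth vector field, each $\xi_j$ has error $O(\tau^{\nu+1})$. Hence Eq. (19) approximates the solution at time $(1+\varepsilon)\tau$ with error $O(\tau^{\nu+2})$. Dividing all coefficients by $1+\varepsilon$ gives a method of order at least $\nu+1$.

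The third contribution is $\varepsilon+O(\varepsilon^2)$ at the point $1$, and $O(\varepsilon^2)$ elsewhere. Fix $\varepsilon$ so small that all its tails are at least $\varepsilon/2$. The tails of the first two contributions together differ from those of the row defining $\xi_m$ by $O(1/m)$. For large $m$, every tail of the new last row therefore exceeds the corresponding tail of the preceding row. This is Eq. (18). ∎

The construction uses many stages and makes no attempt to maximize $h^*$.

It also applies outside dynamic programming. Consider the upwind equations $u_j'=-(f(u_j)-f(u_{j-1}))/\Delta x$ on a periodic grid, with $0\le f'\le a$. The Euler step of length $\Delta x/a$ is nonexpansive in $\ell^1$. Theorems 2 and 3 give explicit methods of every order under which the total variation of $f(u)$ does not increase, at a positive Courant number independent of the grid and of $f$.

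## 9. CHOICE OF $\tau$

**Methods of low order.** For Euler's method, Eq. (9) reads $h\le1$, which recovers Schweitzer's range.

For the explicit midpoint method, $V_{21}=h/2$, $V_{31}=h-h^2/2$ and $V_{32}=h$. Equation (9) again holds for $h\le1$. The two-state cycle shows that no larger $h$ is possible, since $R(-2)=1$. Thus $h^*=1$, although Eq. (5) fails for every $h$ because $w_1=-h^2/2$.

For Heun's third-order method, $a_{21}=1/3$, $a_{31}=0$, $a_{32}=2/3$ and $b=(1/4,0,3/4)$. Here Eq. (5) also always fails, while Eq. (9) gives $h^*\ge1/6$.

**The classical method on games.** The nonzero stage coefficients are $a_{21}=a_{32}=1/2$ and $a_{43}=1$, and $b=(1,2,2,1)/6$.

Suppose that (C) holds for some $h$. Since $w_4=h/6\ne0$, Lemma 2 puts $(0,4)$ in $J$. The set $U=\{(0,2)\}\cup\{t>h/2\}$ is upper, but

$$\Pi_{(0,4)}(U)=W_{42}=-h^2/2.$$

This contradicts Eq. (10). Hence $h^*=0$, and Theorem 1 gives periodic orbits with $\tau\Lambda$ arbitrarily small.

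**The classical method on programs.** Let $\tau\Lambda\le h=2/3$. Work in $\mathbb R^N$ without identifying constants, and put

$$Gx=x+(\tau/h)\big(H(v^*+x)-g^*\mathbf 1\big).$$

Equation (4) then describes the error of Eq. (3), up to constants. The map $G$ is convex and order preserving, commutes with the addition of constants, and fixes $0$. In particular, $G(ax)\le aGx$ for $0\le a\le1$. One step from $x$ is

$$Y_2=\tfrac23x+\tfrac13Z_1,\qquad Y_3=\tfrac79x-\tfrac19Z_1+\tfrac13Z_2,\qquad Y_4=\tfrac{13}{27}x+\tfrac2{27}Z_1-\tfrac29Z_2+\tfrac23Z_3,$$

$$x^+=(125x+13Z_1+42Z_2+36Z_3+27Z_4)/243.$$

If $x\le0$, we obtain in succession

$$Z_1\le0,\qquad Z_2\le\tfrac23Z_1,\qquad Y_3\le\tfrac13Y_2,\qquad Z_3\le\tfrac13Z_2,\qquad Y_4\le0.$$

Therefore

$$x\le0\quad\text{implies}\quad x^+\le\lambda x+w_1Gx\le0.\tag{20}$$

The opposite bound uses the familiar positivity argument for a linear equation with a nonnegative source (compare [15]). A policy attaining the maxima at $v^*$ gives a stochastic matrix $P^*$ with $Gy\ge P^*y$ for all $y$. With $Q=h(P^*-I)$,

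$$x^+=R(Q)x+\frac h6\sum_{j=1}^4\psi_j(Q)\,(Z_j-P^*Y_j),$$

where $R(z)=1+z+z^2/2+z^3/6+z^4/24$ and

$$\psi_1=1+z+\tfrac12z^2+\tfrac14z^3,\qquad\psi_2=2+z+\tfrac12z^2,\qquad\psi_3=2+z,\qquad\psi_4=1.$$

All five polynomials have nonnegative Taylor coefficients at $z=-2/3$. Hence

$$x\ge0\quad\text{implies}\quad x^+\ge\lambda x+hR'(-h)P^*x,\tag{21}$$

where $R'(-h)>0$.

By Eqs. (20) and (21), the largest coordinate of $x_n$ is nonincreasing and the smallest is nondecreasing. Along the orbit of any limit point, both are constant. Suppose that they differ.

By Eq. (20), the set of maximizing states along this orbit is nonincreasing. It stabilizes at a nonempty set that is closed under some choice of alternatives. By Eq. (21), the set of minimizing states stabilizes at a nonempty set closed under $P^*$. These sets are disjoint, so one policy has two disjoint closed sets. This contradicts the unichain assumption.

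Thus $x_n$ tends to a constant vector, and Theorem 4 is proved. ∎

The last example shows that the range for programs can exceed $h^*$, because their operator is convex. An exact criterion for programs alone is not obtained here.
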